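# Near-Optimal Sensor Scheduling for Batch State Estimation: A Proof by One Determinant Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the scheduling of sensors for estimating the whole trajectory of a linear system, when only a few sensors may be active at a time. Tzoumas, Jadbabaie and Pappas showed that a greedy algorithm for this problem 1) has approximation factor $1/2$, and 2) has time complexity $O(n^{2.4}K\sum_k r_k^2)$ over long horizons. Here $n$ is the state dimension, $K$ the horizon, and $r_k$ the sensor budget at step $k$. Their proof combines supermodularity, optimization over matroids, and the theory of block tri-diagonal matrices. We give a proof that needs none of these. It rests on one fact: subtracting linear predictions from the measurements and the state does not change the determinant of their joint covariance. One application of the block Hadamard inequality then gives the factor $1/2$. The equality case shows that the algorithm can be run inside a single Kalman filter, which gives the time complexity. This also repairs an operation count in the original proof, and improves the dependence on $K$ from quadratic to linear.

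## I. Introduction

Target tracking, navigation and environmental monitoring all rely on sensors that share a limited resource, such as bandwidth or power. The designer must therefore decide which sensors to read, and when. If the whole trajectory of the system is of interest, this leads to the following problem.

*Problem 1 (informal statement): A linear system is observed by $m$ noisy sensors at times $t_1,\dots,t_K$. Choose at most $r_k$ sensors for each $t_k$, so that the best linear estimate of $(x(t_1),\dots,x(t_K))$ has an error covariance of smallest determinant.*

The main theorem of Tzoumas, Jadbabaie and Pappas [1, Theorem 2] bounds both the suboptimality and the running time of a greedy algorithm for Problem 1. The two bounds are proved there by different methods, which raises a question.

*Question 1: "Do both bounds follow from a single elementary fact about linear estimation?"*

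*Literature review on the approximation guarantee:* The proof in [1] derives an information form for the error covariance, proves supermodularity by differentiating along a path of matrices, and invokes the matroid theorem of Fisher, Nemhauser and Wolsey [2]. Supermodularity has shorter proofs, through entropy [3], [4] or through rank-one updates [5], [6], but these leave the analysis of the greedy algorithm to be done. The closest work, and the shortest earlier argument we know, is that of Williams, Fisher and Willsky [7], who obtain the factor $1/2$ for mutual information. Their argument merges the greedy and optimal schedules, expands by the chain rule, and bounds each term by diminishing returns. It applies to Problem 1 after passing to a Gaussian model with the same covariances.

*Literature review on the time complexity:* In [1] and [3], every evaluation of the objective is an $nK\times nK$ determinant. It is made affordable by a sparsity theorem for the inverse state covariance [8] and a formula for block tri-diagonal determinants [9]. We use instead the classical innovations view of the Kalman filter [10]. Computing information gains from local covariances is not new [5], [11], and neither is splitting the batch information gain into filtering terms (see, e.g., [12, Appendix E]).

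*Contributions:* We answer Question 1 affirmatively.

1. We prove the factor $1/2$ by applying one determinant inequality once. No diminishing returns property, entropy, or formula for the batch error covariance is needed.
2. We prove the time complexity from the equality case of the same inequality, using only matrices of size $O(n)$. The resulting bound is linear in $K$ and accounts for the number of sensors, which the count in [1] omits.

*Technical contribution:* The new step is Lemma 1. It places the greedy measurements, the optimal measurements and the state in one vector, and lets each be predicted from its own set of measurements. Each term of the resulting inequality is then either the optimal cost or a gain that the algorithm has itself examined. Two ideas are borrowed: matching optimal choices to greedy ones comes from [2], and combining greedy pivots with Hadamard's inequality goes back at least to Wilkinson [13].

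Section II gives the model, and Section III states and discusses the results. The complete proof of the main theorem is in Appendices A and B.

*Notation:* We write $[m]\equiv\{1,\dots,m\}$, and $\mathbb C(a)$ for the covariance of a random vector $a$. The relation $M\succ0$ means that $M$ is positive definite.

## II. Problem Formulation

We recall the setting of [1], beginning with the dynamics and the sensors.

*System Model:* The state $x(t)\in\mathbb R^n$ obeys

$$\dot x(t)=Ax(t)+Bu(t)+Fw(t),\qquad t\ge t_0, \tag{1}$$

where $A,B,F$ and the input $u$ are known, and $w$ is white noise. Given times $t_0\le t_1<\dots<t_K$, the batch state is $x_{1:K}\equiv(x(t_1),\dots,x(t_K))$.

*Measurement Model:* A *measurement* is a pair $e=(k,i)\in[K]\times[m]$, which stands for reading sensor $i$ at time $t_k$. Its value is

$$z_e=C_ix(t_k)+v_e,\qquad C_i\in\mathbb R^{d_i\times n}, \tag{2}$$

and its noise covariance is $V_e\equiv\mathbb C(v_e)$.

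**Assumption 1.** *The initial state, the process noise and the vectors $v_e$ are mutually uncorrelated. Moreover, $V_e\succ0$ for all $e$, and $\mathbb C(x_{1:K})\succ0$.*

**Remark 1.** Assumption 1 spells out two conditions that the proofs in [1] also use. The first is $\mathbb C(x_{1:K})\succ0$, without which every schedule has cost $-\infty$. The second is that different sensors have uncorrelated noises, without which the theorem is false (Proposition 1). No distribution is assumed to be Gaussian.

Means do not affect error covariances, so we subtract them from all variables. Integrating (1) then gives

$$x(t_k)=\Phi_kx(t_{k-1})+\omega_k,\qquad Q_k\equiv\mathbb C(\omega_k), \tag{3}$$

where $\Phi_k$ is the transition matrix. The vector $\omega_k$ is uncorrelated with $x(t_0),\dots,x(t_{k-1})$ and with every $v_e$.

*Sensor Scheduling Model:* A *schedule* is a set $\mathcal S\subseteq[K]\times[m]$. It is *feasible* if, for each $k$, it has at most $r_k$ measurements at time $t_k$, where $r_k\in[m]$. The total budget is $R\equiv\sum_k r_k$, so $R\ge K$.

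**Problem 1.** *Let $\Sigma(\hat x_{1:K}|\mathcal S)$ be the error covariance of the minimum variance linear estimator of $x_{1:K}$ from $(z_e)_{e\in\mathcal S}$. Over the feasible schedules, minimize*

$$f(\mathcal S)\equiv\log\det\Sigma(\hat x_{1:K}|\mathcal S).$$

We write $OPT$ for this minimum, and $MAX$ for the largest value of $f$.

*Computation Model:* We count arithmetic operations under the conventions of [1]:

- The sensor and noise dimensions are $O(n)$, as is implicit in [1].
- A product, inverse or determinant of matrices of size $O(n)$ costs $O(n^{2.4})$ [14], [15].
- Forming all the matrices $\Phi_k,Q_k$ is charged $O(n^3K)$. For constant noise intensity, each pair comes from one exponential of a $2n\times2n$ matrix [16]. The same charge is made in [1] for the blocks of $\mathbb C(x_{1:K})^{-1}$, which are built from these matrices.

These conventions matter only for the time complexity.

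## III. Main Results

Section III-A contains the algorithm and the theorem. Section III-B shows why two conditions left implicit in the statement in [1] are needed.

### A. Algorithm for Sensor Scheduling and Its Guarantees

The following is Algorithm 1 of [1], with its subroutine written out. Once a budget is filled, that subroutine goes on to discard the remaining sensors. We omit this step, since it does not affect the output.

> **Algorithm 1** (Greedy scheduling [1]).
>
> 1. Set $\mathcal S\leftarrow\emptyset$.
> 2. For $k=1,\dots,K$, repeat $r_k$ times: among the measurements $e=(k,i)\notin\mathcal S$, add to $\mathcal S$ one with the largest *gain* $f(\mathcal S)-f(\mathcal S\cup\{e\})$, breaking ties arbitrarily.
> 3. Return $\mathcal S$.

**Theorem 1** (cf. [1, Theorem 2]). *Under Assumption 1:*

1) Approximation performance: *Algorithm 1 returns a feasible schedule $\mathcal G$ with*

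$$f(\mathcal G)-OPT\le\tfrac12\,(MAX-OPT). \tag{4}$$

2) Time complexity: *Given the matrices $\Phi_k,Q_k$, Algorithm 1 can be run in $O(n^{2.4}mR)$ operations. With the computation of these matrices included, its time complexity is*

$$O\Big(n^{2.4}K\sum_{k=1}^Kr_k^2\Big) \tag{5}$$

*for $K$ large. Specifically, it suffices that $K$, or merely $R$, be at least $\max(m,n^{0.6})$.*

The proof uses the dynamics only through (3). Hence it also covers the extensions in [1, Corollaries 1 and 2].

**Corollary 1.** *Under Assumption 1, Part 1 holds for time-variant systems, in continuous or discrete time. Part 2 holds whenever each pair $\Phi_k,Q_k$ can be formed in $O(n^3)$ operations. In discrete time, the state matrices need not have full rank.*

Three remarks compare the theorem and its proof with earlier work.

**Remark 2** *(What the proof saves).* Earlier proofs first establish diminishing returns, and then apply it once for every element of the optimal schedule. Lemma 1 replaces both stages by two triangular changes of variables and the inequality of arithmetic and geometric means. Supermodularity can be deduced from the lemma, but we never need to do so. The same lemma replaces the results of [8] and [9] in Part 2.

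**Remark 3** *(The condition on $K$).* The proof in [1] also obtains (5) only for large $K$, because it must absorb the $O(n^3K)$ setup cost. That proof counts $r_k^2$ evaluations of $f$ at time $t_k$. The correct order is $mr_k$, as the first choice alone compares $m$ sensors. Theorem 1 recovers (5) nonetheless, because each evaluation becomes $K$ times cheaper.

When the count in [1] does have the right order, that is, when $m=O(r_k)$ for all $k$, our cost after setup is $O(n^{2.4}\sum_kr_k^2)$ for every $K$. This includes the case of fixed $m$. The threshold $n^{0.6}$ is unnecessary if each pair $\Phi_k,Q_k$ costs $O(n^{2.4})$.

**Remark 4** *(Relation to Kalman filtering).* Let $P$ and $P^+$ be the filter covariances before and after the update (10) below. The identity $\det(I-XY)=\det(I-YX)$ shows that the gain (8) equals $\log\det P-\log\det P^+$. Thus Algorithm 1 makes the same choices as the myopic filtering rule of [5], and that rule inherits the batch guarantee (4).

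### B. Limits on the Guarantees

**Proposition 1.**

1. *No deterministic algorithm that achieves (4) has a running time bounded in terms of $n,K,r_1,\dots,r_K$ alone. In particular, (5) requires some condition that involves $m$.*
2. *If different sensors may have correlated noises, Algorithm 1 can violate (4).*

The two examples that prove this are in Appendix C. They play no role in the proof of Theorem 1.

## IV. Future Work

The changes of variables in Lemma 1 preserve determinants even when the sensor noises are correlated. It would be useful to turn this into a sharp version of (4) whose loss depends on the strength of the correlation. By Proposition 1, some loss is unavoidable.

## Appendix A: A Determinant Inequality for the Error Covariance

*Notation:* For a random vector $a$ and a schedule $\mathcal T$, let $\varepsilon(a|\mathcal T)$ be the error of the minimum variance linear estimate of $a$ from $(z_e)_{e\in\mathcal T}$. That estimate is an orthogonal projection. Thus $\varepsilon(a|\mathcal T)$ is $a$ minus a linear function of these measurements, is uncorrelated with them, and depends linearly on $a$. We write $\mathbb C(a|\mathcal T)$ for its covariance, so that $f(\mathcal T)=\log\det\mathbb C(x_{1:K}|\mathcal T)$. For $e\notin\mathcal T$, we set

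$$\rho(e|\mathcal T)\equiv\log\det\mathbb C(z_e|\mathcal T)-\log\det V_e.$$

We use the block form of Hadamard's inequality, due to Fischer: if $M\succ0$ has block diagonal part $D$, then

$$\det M\le\det D. \tag{6}$$

Indeed, $D^{-1/2}MD^{-1/2}$ is positive definite with unit diagonal. Its eigenvalues therefore have arithmetic mean $1$, and so their product is at most $1$.

**Lemma 1.** *Let $e_1,\dots,e_p$ be distinct measurements. For any sets $\mathcal T_j\subseteq\{e_1,\dots,e_{j-1}\}$, $j\in[p]$, and any $\mathcal T\subseteq\{e_1,\dots,e_p\}$,*

$$f(\emptyset)\le f(\mathcal T)+\sum_{j=1}^p\rho(e_j|\mathcal T_j). \tag{7}$$

*Equality holds when all these inclusions are equalities.*

*Proof:* Consider the two linear maps

$$
\begin{aligned}
(v_{e_1},\dots,v_{e_p},x_{1:K})&\mapsto(z_{e_1},\dots,z_{e_p},x_{1:K})\\
&\mapsto b\equiv\big(\varepsilon(z_{e_1}|\mathcal T_1),\dots,\varepsilon(z_{e_p}|\mathcal T_p),\varepsilon(x_{1:K}|\mathcal T)\big).
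\end{aligned}
$$

The first adds linear functions of the last block to the other blocks. The second subtracts from each block a linear function of the preceding ones. Both are triangular with unit diagonal, so they have determinant $1$. By Assumption 1, it follows that $\mathbb C(b)\succ0$ and

$$\det\mathbb C(b)=\det\mathbb C(x_{1:K})\prod_{j=1}^p\det V_{e_j}.$$

Applying (6) to $\mathbb C(b)$ and taking logarithms gives (7).

If all the inclusions are equalities, each block of $b$ is uncorrelated with all the preceding measurements, and hence with the preceding blocks of $b$. Then $\mathbb C(b)$ is block diagonal, and (6) is an equality. ∎

The equality case identifies the gains in Algorithm 1.

**Lemma 2.** *Let $e=(k,i)\notin\mathcal S$ and $P=\mathbb C(x(t_k)|\mathcal S)$. Then*

$$f(\mathcal S)-f(\mathcal S\cup\{e\})=\rho(e|\mathcal S)=\log\frac{\det(C_iPC_i^\top+V_e)}{\det V_e}\ge0. \tag{8}$$

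*Proof:* Write the equality case of (7) for a list of $\mathcal S$, and again for that list followed by $e$. Subtracting gives the first equality. Since $v_e$ is uncorrelated with the state and with the measurements in $\mathcal S$,

$$\varepsilon(z_e|\mathcal S)=C_i\,\varepsilon(x(t_k)|\mathcal S)+v_e, \tag{9}$$

and the two terms on the right are uncorrelated. This gives the second equality. The inequality holds because $C_iPC_i^\top$ is positive semi-definite. ∎

## Appendix B: Proof of Theorem 1

*Proof of Part 1:* The algorithm picks exactly $r_k$ measurements at time $t_k$, so $\mathcal G$ is feasible. Let $g_1,\dots,g_R$ be its picks in order, and let $\mathcal G_j\equiv\{g_1,\dots,g_j\}$, with $\mathcal G_0\equiv\emptyset$. By Lemma 2, the gains $\gamma_j\equiv\rho(g_j|\mathcal G_{j-1})$ are non-negative and sum to $f(\emptyset)-f(\mathcal G)$.

Let $\mathcal S^\star$ be an optimal schedule. It has at most $r_k$ measurements at time $t_k$. We can therefore assign distinct indices $j(e)$ to the elements $e\in\mathcal S^\star\setminus\mathcal G$, so that $e$ and $g_{j(e)}$ are taken at the same time. As $e$ was a candidate when $g_{j(e)}$ was picked,

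$$\rho(e|\mathcal G_{j(e)-1})\le\gamma_{j(e)}.$$

Apply Lemma 1 to the list $g_1,\dots,g_R$ followed by the elements of $\mathcal S^\star\setminus\mathcal G$, with $\mathcal T=\mathcal S^\star$:

$$
\begin{aligned}
f(\emptyset)&\le f(\mathcal S^\star)+\sum_{j=1}^R\rho(g_j|\mathcal G_{j-1})+\sum_{e\in\mathcal S^\star\setminus\mathcal G}\rho(e|\mathcal G_{j(e)-1})\\
&\le OPT+2\sum_{j=1}^R\gamma_j\\
&=OPT+2\big(f(\emptyset)-f(\mathcal G)\big).
\end{aligned}
$$

Hence $2f(\mathcal G)\le OPT+f(\emptyset)\le OPT+MAX$, which is (4). ∎

*Proof of Part 2:* By (8), the algorithm needs at time $t_k$ only the $n\times n$ matrix $P=\mathbb C(x(t_k)|\mathcal S)$, where $\mathcal S$ is the current schedule. Starting from $\mathbb C(x(t_0))$, we maintain $P$ by the two steps of the Kalman filter.

- *On passing from $t_{k-1}$ to $t_k$.* No measurement in $\mathcal S$ is later than $t_{k-1}$. So (3) gives $\varepsilon(x(t_k)|\mathcal S)=\Phi_k\,\varepsilon(x(t_{k-1})|\mathcal S)+\omega_k$, with uncorrelated terms, and the update is
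$$P\leftarrow\Phi_kP\Phi_k^\top+Q_k.$$

- *On adding $e=(k,i)$ to $\mathcal S$.* The new error is the old error minus its projection on $\varepsilon(z_e|\mathcal S)$. By (9), the update is
$$P\leftarrow P-PC_i^\top(C_iPC_i^\top+V_e)^{-1}C_iP. \tag{10}$$

There are $K+R\le2R$ updates and at most $mR$ evaluations of (8). Each costs $O(n^{2.4})$, for a total of $O(n^{2.4}mR)$. Forming the matrices $\Phi_k,Q_k$ adds $O(n^3K)$.

Finally, suppose that $R\ge\max(m,n^{0.6})$. The Cauchy–Schwarz inequality and $r_k\le r_k^2$ give, respectively,

$$mR\le R^2\le K\sum_{k=1}^Kr_k^2,\qquad n^3K\le n^{2.4}KR\le n^{2.4}K\sum_{k=1}^Kr_k^2.$$

Both costs are thus within (5). ∎

## Appendix C: Proof of Proposition 1

*Proof:* In both examples $n=K=1$, and $x\equiv x(t_1)$ has variance $1$, so $MAX=0$.

1) Take $r_1=1$ and unit noise variances. Let one sensor have $C_i=1$, and let all others have $C_i=0$. Only the choice of that sensor satisfies (4). Finding it requires reading at least $m-1$ coefficients in the worst case.

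2) Take $r_1=2$ and the four sensors

$$z_1=x+v_1,\quad z_2=x+v_2,\quad z_3=x+v_3,\quad z_4=v_3+\xi,$$

where $x,v_1,v_2,v_3,\xi$ are uncorrelated, with variances $1,1,1,2,1/9$. Used alone, the sensors leave error variances $1/2,\,1/2,\,2/3,\,1$. By symmetry, we may suppose that sensor 1 is picked first. Adding sensor 2, 3 or 4 then leaves error variance $1/3$, $2/5$ or $1/2$, so $f(\mathcal G)=-\log3$.

On the other hand, $z_3-z_4=x-\xi$, so $OPT\le-\log10$. Therefore $2f(\mathcal G)=-\log9>OPT+MAX$, contrary to (4). ∎
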